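\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{\LARGE\bf Sharp Time--Accuracy Laws for Two-level Quantum Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a one-parameter family of driftless two-level systems can be steered in time $T$ by a common control of amplitude at most one. Consider smooth $\SU$-valued targets that equal the identity outside the parameter interval and whose Fourier coefficients are summable against $e^{w}$, where $w$ is concave, unbounded and non-quasianalytic. We construct piecewise constant controls with error $\mathcal O(e^{-w(T/2)})$. In the worst case over each ball of such targets, the exponent $w(T/2)$ is asymptotically exact. For $w(t)=\mathcal O(\sqrt t)$ the error bound itself is exact up to a constant factor. We also show that every constant gate can be reached with error $e^{-(\kappa-o(1))T}$, where $\kappa$ is an explicit elliptic integral. This rate is optimal for the NOT gate and for nontrivial rotations about the $z$-axis.
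\end{abstract}

\section{INTRODUCTION}

This paper concerns the time needed to control the family of systems
\begin{equation}\label{sys}
 i\dot X(\omega,t)=\omega\bigl(u(t)\sigma_x+v(t)\sigma_y\bigr)X(\omega,t),\qquad X(\omega,0)=\I,
\end{equation}
on $\SU$, where $\omega\in[a,b]$, $0<a<b$, and $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. A control is \emph{admissible} if it is measurable, independent of $\omega$, and satisfies $u^2+v^2\le1$. Given a target $U:[a,b]\to\SU$, the goal is to determine the best error
\[
 E_T(U)=\inf_{(u,v)\text{ admissible}}\ \sup_{\omega\in[a,b]}\|X(\omega,T)-U(\omega)\|
\]
in operator norm, and to construct controls that come close to it.

Approximate controllability of such ensembles goes back to Li and Khaneja \cite{LK}. Dispersion in the drift is studied in \cite{BCR}, and a Fourier synthesis of pulses appears in \cite{PK}. For $f\in\mathcal C_c^\infty([a,b])$, Liang and Cheng \cite[Theorem~2.4]{LC} give explicit controls that reach $\exp(-if(\omega)\sigma_y)$ in time $(4N+2)/\epsilon_1$ with error $\mathcal O(\epsilon_1^n+N^{-1})$. After a bounded rescaling of time and a balancing of the parameters, this gives $E_T=\mathcal O(T^{-n/(n+1)})$ for every $n$. General targets are handled there by concatenating three such controls.

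A second line of work identifies pulse sequences with unitary trigonometric polynomials, as in the Shinnar--Le Roux algorithm \cite{SLR} and in quantum signal processing \cite{LYC16,Haah}. Low, Yoder and Chuang \cite{LYC16} reduce the design of rotations about a fixed axis, with pulses of a prescribed length, to scalar polynomial approximation. They obtain NOT gates that are optimal among sequences of $\pi$-pulses; see also \cite{LYC14}. For general $\SU$-valued loops of smoothness $\alpha>1$, Oswald and Shingel \cite{OS} prove the rate $n^{-\alpha+\epsilon}$ for approximation by unitary polynomials of degree $n$. These results do not identify the leading constant of the minimal time over all admissible controls. Yet once the error decays like $e^{-T^\alpha}$, a constant factor lost in time changes the error by a power.

The present work determines this constant in two settings. For smooth targets whose Fourier coefficients decay like $e^{-w}$, the worst-case error is $e^{-(1+o(1))w(T/2)}$ (Theorem~\ref{main}). The upper bound holds for targets with a varying axis of rotation, at no extra cost in time. Its key step is a Weierstrass division, which truncates a matrix series while keeping its determinant equal to one. For constant targets, the worst-case error is $e^{-(\kappa+o(1))T}$ with an explicit $\kappa=\kappa(a,b)$ (Theorem~\ref{gate}). On $[1/2,1]$ this is exponentially smaller than the error of any NOT gate made of $\pi$-pulses. To our knowledge, both laws are new.

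Section~\ref{sec:main} contains the control design and the main theorem. Section~\ref{sec:const} treats constant targets, and Section~\ref{sec:ex} applies the results to the two examples of \cite{LC}.

\section{MAIN RESULT}\label{sec:main}

We begin with some elementary facts. For an admissible control, $z\mapsto X(z,T)$ is entire. Gr\"onwall's inequality, Duhamel's formula and uniqueness of solutions give
\begin{equation}\label{type}
 \|\partial_z^jX(z,T)\|\le T^je^{T|\operatorname{Im}z|}\quad(j\ge0),\qquad X(-z,T)=\sigma_zX(z,T)\sigma_z,
\end{equation}
and $X(0,T)=\I$. For $V,W\in\SU$ we have
\begin{equation}\label{trace}
 V^*=\adj V,\qquad \|V-W\|^2=2-\tr(W^*V),
\end{equation}
where $\adj$ is the adjugate, a linear isometry of the $2\times2$ matrices. We write $\sinc y=(\sin y)/y$, and we fix a unitary $S$ with
\[
 S\sigma_xS^*=\sigma_z,\qquad S\sigma_yS^*=\sigma_x,\qquad S\sigma_zS^*=\sigma_y .
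\]

\subsection{Fourier series and pulses}

Fix $h>0$. A \emph{loop} is a function $V(\omega)=\sum_{k\in\mathbb Z}V_ke^{ikh\omega}$ with \emph{real} $2\times2$ coefficients and $\|V\|_1:=\sum_k\|V_k\|<\infty$. If $\nu\ge1$ is even and submultiplicative on $\mathbb Z$, with $\nu(0)=1$, then
\[
 \|V\|_\nu=\sum_k\nu(k)\|V_k\|
\]
is a Banach algebra norm, and $\|V^*\|_\nu=\|V\|_\nu$. Let $\mathcal G$ be the group of $\SU$-valued loops. Let $\mathcal P_n$ consist of those $V\in\mathcal G$ with $V_k=0$ for $|k|>n$, and let $\mathcal P$ be the subgroup $\bigcup_n\mathcal P_n$. A \emph{pulse} is a constant control with $u^2+v^2=1$.

The three lemmas of this subsection are classical. The first is the product decomposition of \cite{SLR,LYC16,Haah}. The other two are local forms of the Birkhoff and Iwasawa factorizations \cite[Chapter~8]{PS}. We include proofs in the form needed here.

\begin{lemma}\label{pulses}
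For every $Y\in\mathcal P_n$, there is a sequence of $2n$ pulses of length $h/2$ such that $SX(\omega,nh)S^*=Y(\omega)Y(0)^{-1}$ for all $\omega$.
\end{lemma}

\begin{proof}
Put $\xi=e^{ih\omega/2}$ and $m=2n$. Then $Y=\sum_{|j|\le m}C_j\xi^j$, with $C_j$ real and $C_j=0$ unless $j\equiv m \pmod 2$. Suppose $m\ge1$. From $Y^*Y=\I$ and $Y^*=\adj Y$ we get $C_{-m}^{\top}C_m=0$ and $C_{-m}^\top=\adj C_m$. Thus $C_m$ and $C_{-m}$ have the same rank and orthogonal ranges. Choose a real orthogonal projection $\Pi$ of rank one with $\Pi C_m=0$ and $\Pi C_{-m}=C_{-m}$. Then $(\xi\Pi+\xi^{-1}(\I-\Pi))Y$ is $\SU$-valued and has the same form as $Y$, with $m-1$ in place of $m$.

We can write $2\Pi-\I=u\sigma_z+v\sigma_x$ with $u^2+v^2=1$. The inverse of the factor just applied is then
\[
 \xi^{-1}\Pi+\xi(\I-\Pi)=S\exp\bigl(-i\omega\tfrac h2(u\sigma_x+v\sigma_y)\bigr)S^* .
\]
After $2n$ steps a constant remains. Evaluating at $\omega=0$ shows that it is $Y(0)$.
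\end{proof}

\begin{lemma}\label{birk}
Let $V$ be a loop with $\det V=1$ and $\|V-\I\|_\nu\le\eta<1$. There are loops $Z$ and $V_-=VZ$ of determinant one such that $Z$ has only indices $k\ge0$, $V_--\I$ has only indices $k<0$, and
\[
 \|Z-\I\|_\nu,\ \|V_--\I\|_\nu\le\eta/(1-\eta).
\]
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the projection onto the indices $k\ge0$. Solve $Z+\mathsf P((V-\I)Z)=\I$ by a Neumann series, so that $\|Z\|_\nu\le1/(1-\eta)$. Then $VZ=\I+(\mathrm{id}-\mathsf P)((V-\I)Z)$, and both bounds follow. Finally, $\det V_--1=\det Z-1$. The left side has only negative indices and the right side only nonnegative ones, so both vanish.
\end{proof}

\begin{lemma}\label{iwa}
Let $V\in\mathcal G$ with $\|V\|_1\le2$. Let $H$ be a loop with $\det H=1$, $H_k=0$ for $k<-n$, and $\|H-V\|_1\le\epsilon\le1/10$. Then there is $Y\in\mathcal P_n$ with $\|Y-V\|_1\le C\epsilon$, where $C$ is absolute.
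\end{lemma}

\begin{proof}
We have $\|H^*H-\I\|_1\le5\epsilon$. Apply Lemma~\ref{birk} to $H^*H$ with $\nu\equiv1$, and let $Z'$ be the resulting right factor. The loop $D=Z'^*(H^*HZ')$ is Hermitian and has only indices $k\le0$, so it is constant. It is real and positive definite, with $\det D=1$ and $\|D-\I\|=\mathcal O(\epsilon)$. Hence $Y=HZ'D^{-1/2}$ belongs to $\mathcal G$, and $\|Y-V\|_1=\mathcal O(\epsilon)$. Its coefficients vanish for $k<-n$. Since $Y^*=\adj Y$, they also vanish for $k>n$.
\end{proof}

\subsection{Control design}

For the rest of this section, $h=\pi/b$. A \emph{smooth target} is a map $U:[0,b]\to\SU$ such that the entries of $U-\I$ belong to $\mathcal C_c^\infty([a,b])$, the smooth functions on $\mathbb R$ supported in $[a,b]$. Following \eqref{type}, we extend $U$ by $U(-\omega)=\sigma_zU(\omega)\sigma_z$ and by $2b$-periodicity. Since $\sigma_yW\sigma_y=\overline W$ for $W\in\SU$, the function $SUS^*$ has real Fourier coefficients. It therefore belongs to $\mathcal G$.

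A \emph{gauge} is a continuous, concave, unbounded function $w:[0,\infty)\to[0,\infty)$ with
\[
 w(0)=0,\qquad\int_1^\infty w(t)t^{-2}\dd t<\infty .
\]
It is increasing and subadditive, and $w(t)/t$ is nonincreasing with limit zero. For a $2b$-periodic scalar or matrix function $F=\sum_k F_ke^{ikh\omega}$, set
\[
 \|F\|_{(w)}=\sum_ke^{w(h|k|)}\|F_k\| .
\]
Let $\mathcal U(w,M)$ be the set of smooth targets with $\|U-\I\|_{(w)}\le M$. If $f\in\mathcal C_c^\infty([a,b])$ is real and is extended as an odd periodic function, then
\begin{equation}\label{exp}
 \|\exp(-if\sigma_y)-\I\|_{(w)}\le e^{\|f\|_{(w)}}-1 .
\end{equation}

Given $U\in\mathcal U(w,M)$ and $T$, the control is built as follows. The proofs below specify each step.
\begin{itemize}
\item Choose a coarse approximation $Y_0\in\mathcal P_{n_0}$ of $SUS^*$, independent of $T$. Put $V=Y_0^{-1}SUS^*$ and $K=\lfloor(T/h-n_0)/2\rfloor$.
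\item Factor $VZ=V_-$ by Lemma~\ref{birk}. Replace $V_-$ by the polynomial matrix $G$ in \eqref{G}, which has determinant one and degree less than $2K$.
\item Apply Lemma~\ref{iwa} to $GZ^{-1}$ to obtain $Y\in\mathcal P_{2K}$.
\item Apply the pulses that Lemma~\ref{pulses} associates with $Y_0Y$, and then $u=v=0$ until time $T$.
\end{itemize}

\begin{theorem}[Main result]\label{main}
Let $w$ be a gauge and $M>0$. There are $C,T_0>0$, depending only on $w,M,a,b$, such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(i)] For every $U\in\mathcal U(w,M)$, the above control satisfies
\[
 \sup_{\omega\in[a,b]}\|X(\omega,T)-U(\omega)\|\le Ce^{-w(T/2)} .
\]
\item[(ii)] There is a real $f\in\mathcal C_c^\infty([a,b])$, depending on $T$, such that $U=\exp(-if\sigma_y)$ belongs to $\mathcal U(w,M)$ and
\[
 E_T(U)\ge C^{-1}\exp\Bigl(-w(T/2)-C\,\frac{w(T)^2}{T}\Bigr).
\]
\end{enumerate}
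In particular, $\sup_{U\in\mathcal U(w,M)}E_T(U)=e^{-(1+o(1))w(T/2)}$ as $T\to\infty$. If $w(t)=\mathcal O(\sqrt t)$ as $t\to\infty$, this supremum lies between two positive constant multiples of $e^{-w(T/2)}$.
\end{theorem}

\begin{remark}
Every smooth target has finite norm for $w(t)=n\log(1+t)$. Hence every target of \cite[Theorem~2.4]{LC} is reached with error $\mathcal O(T^{-n})$ for each $n$. For the Gevrey gauges $w(t)=\beta t^\alpha$, with $\beta>0$ and $0<\alpha<1$, the least time that guarantees error $\epsilon$ on all of $\mathcal U(w,M)$ is
\[
 (2+o(1))\bigl(\beta^{-1}\log(1/\epsilon)\bigr)^{1/\alpha},\qquad\epsilon\to0 .
\]
\end{remark}

\begin{remark}
Truncating the Fourier series of $U$ at frequency $T$ gives error at most $Me^{-w(T)}$, but the result need not be unitary. The factor $2$ is the price of unitarity. It is already necessary for rotations about one axis, and it suffices for all targets in $\mathcal U(w,M)$. For one axis, the upper bound could also be derived from the scalar completion method of \cite{LYC16}.
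\end{remark}

The following lemma is the core of the construction.

\begin{lemma}\label{key}
Let $K\in\mathbb N^*$, $R\ge1$ and $\nu(k)=R^{\min(|k|,K)}$. If $V\in\mathcal G$ and $\|V-\I\|_\nu\le1/5$, then there is $Y\in\mathcal P_{2K}$ with $\|Y-V\|_1\le CR^{-K}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $\epsilon=R^{-K}$ and $\zeta=e^{-ih\omega}$. For a real power series $p=\sum_{k\ge0}p_k\zeta^k$, write $|p|_r=\sum_k|p_k|r^k$, and let $[p]$ be the part of $p$ of degree less than $K$. Then
\begin{equation}\label{trunc}
 |[p]|_R\le\|p\|_\nu\le|p|_R,\qquad|p-[p]|_1\le\epsilon\|p\|_\nu .
\end{equation}
Lemma~\ref{birk} gives $VZ=V_-=(m_{jl})$, where the $m_{jl}$ are power series in $\zeta$ and $\|V_--\I\|_\nu,\|Z-\I\|_\nu\le1/4$.

\emph{Step 1: a perturbation of determinant one.} Define
\[
 g_{11}=[m_{11}],\quad g_{12}=[m_{12}]+\epsilon\zeta^K,\quad g_{21}=[m_{21}],\quad g_{22}=\frac{1+g_{12}g_{21}}{g_{11}} .
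\]
By \eqref{trunc}, $|g_{11}-1|_R\le1/4$, $|g_{12}|_R\le5/4$ and $|g_{21}|_R\le1/4$. Hence $|1/g_{11}|_R\le4/3$ and $|g_{22}|_R\le7/4$. Since $m_{22}=(1+m_{12}m_{21})/m_{11}$ and $|1/m_{11}|_1\le4/3$, we also obtain
\begin{equation}\label{close}
 |g_{jl}-m_{jl}|_1=\mathcal O(\epsilon),\qquad j,l\in\{1,2\}.
\end{equation}
On $|\zeta|=R$, the added term $\epsilon\zeta^K$ has modulus $1$, while $[m_{12}]$ has modulus at most $1/4$. By Rouch\'e's theorem, all $K$ zeros of the polynomial $g_{12}$ lie in $|\zeta|<R$.

\emph{Step 2: Weierstrass division by $g_{12}$.} The linear operator $\Theta p=(p-[p])/(\epsilon\zeta^K)$ has norm at most one for $|\cdot|_R$. Therefore the equation
\[
 q+\Theta\bigl(q\,[m_{12}]\bigr)=\Theta g_{22}
\]
has a solution with $|q|_R\le7/3$. Put $r_1=g_{21}-qg_{11}$ and $r_2=g_{22}-qg_{12}$. The equation says that $\Theta r_2=0$, so $r_2$ is a polynomial of degree less than $K$. Moreover,
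\[
 g_{11}r_2-g_{12}r_1=g_{11}g_{22}-g_{12}g_{21}=1 .
\]
The function $r_1$ is holomorphic in $|\zeta|<R$, and this disc contains every zero of $g_{12}$. Thus $g_{12}$ divides the polynomial $g_{11}r_2-1$. It follows that $r_1$ is also a polynomial of degree less than $K$.

\emph{Step 3: truncation of the quotient.} Set
\begin{equation}\label{G}
 G=\begin{pmatrix}g_{11}&g_{12}\\ r_1+[q]g_{11}&r_2+[q]g_{12}\end{pmatrix}.
\end{equation}
This is a polynomial in $\zeta$ of degree less than $2K$, and $\det G=1$. Its second row differs from $(g_{21},g_{22})$ by $(q-[q])(g_{11},g_{12})$. By \eqref{trunc} and \eqref{close}, $\|G-V_-\|_1=\mathcal O(\epsilon)$.

Now $Z^{-1}=\adj Z$ has only indices $k\ge0$, and $\|Z^{-1}\|_1\le5/4$. Hence $H=GZ^{-1}$ has determinant one, $H_k=0$ for $k<-2K$, and $\|H-V\|_1\le C_1\epsilon$ with $C_1$ absolute. If $C_1\epsilon\le1/10$, Lemma~\ref{iwa} gives $Y$. Otherwise $Y=\I$ will do.
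\end{proof}

The next lemma supplies the coarse approximation. It adapts the density theorem for polynomial loops \cite[\S3.5]{PS} to our setting, by the homotopy argument that \cite[Remark~3]{OS} attributes to Lawton.

\begin{lemma}\label{net}
There is a finite set $\mathcal F\subset\mathcal P$ such that, for every $U\in\mathcal U(w,M)$, some $Y_0\in\mathcal F$ satisfies $\|Y_0^{-1}SUS^*-\I\|_1<1/20$.
\end{lemma}

\begin{proof}
The closure $\overline{\mathcal P}$ of $\mathcal P$ for $\|\cdot\|_1$ is a subgroup of $\mathcal G$. Let $V\in\mathcal G$ with $\|V-\I\|_1<1/5$. Fix $\epsilon\in(0,1)$ and take $R=\epsilon^{-1/K}$ in Lemma~\ref{key}. By dominated convergence, $\|V-\I\|_\nu\to\|V-\I\|_1$ as $K\to\infty$. So $V$ is within $C\epsilon$ of $\mathcal P$, and hence $V\in\overline{\mathcal P}$.

A smooth target $U$ omits some point $p$ of the three-sphere $\SU$. Take a diffeomorphism $\Xi:\SU\setminus\{p\}\to\mathbb R^3$ with $\Xi(\I)=0$. The smooth targets $\Xi^{-1}(t\,\Xi(U))$, $0\le t\le1$, join $\I$ to $U$. This path is continuous in $\mathcal C^2$, and thus for $\|\cdot\|_1$. Subdividing it writes $SUS^*$ as a product of elements of $\mathcal G$ at distance less than $1/5$ from $\I$. Therefore $SUS^*\in\overline{\mathcal P}$.

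Since $w\to\infty$, the closure of $S\,\mathcal U(w,M)S^*$ for $\|\cdot\|_1$ is a compact subset of $\overline{\mathcal P}$. It is covered by the open sets $\{V:\|Y_0^{-1}V-\I\|_1<1/20\}$, $Y_0\in\mathcal P$. A finite subcover gives $\mathcal F$.
\end{proof}

We can now prove both parts of the theorem.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Choose $n_0$ with $\mathcal F\subset\mathcal P_{n_0}$. Let $Y_0$ be given by Lemma~\ref{net}, and put $V=Y_0^{-1}SUS^*$. Then $\|V-\I\|_{(w)}\le M'$ for some $M'\ge1$ independent of $U$. Set $\lambda=1/(10M')$, and fix $k_0\ge1$ with $2\le\lambda e^{w(hk_0)}$. With $K=\lfloor(T/h-n_0)/2\rfloor$, define $R$ by
\[
 R^K=\lambda e^{w(hK)} .
\]
Since $w(t)\to\infty$ and $w(t)/t\to0$, for large $T$ we have $K>k_0$, $R\ge1$ and $R^{k_0}\le2$.

The function $k\mapsto k\log R-w(hk)$ is convex, and it is at most $\log\lambda$ at $k_0$ and at $K$. As $w$ is increasing, the weight of Lemma~\ref{key} satisfies $\nu(k)\le\lambda e^{w(h|k|)}$ for all $|k|\ge k_0$. For $|k|<k_0$ we have $\nu(k)\le2$. Hence
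\[
 \|V-\I\|_\nu\le2\|V-\I\|_1+\lambda M'\le1/5 .
\]
Lemma~\ref{key} yields $Y\in\mathcal P_{2K}$ with $\sup_\omega\|Y_0Y-SUS^*\|\le CR^{-K}$. In particular, $(Y_0Y)(0)$ is within $CR^{-K}$ of $\I$. Lemma~\ref{pulses} then gives a control of duration $(2K+n_0)h\le T$ with error at most $2C\lambda^{-1}e^{-w(hK)}$. Finally, $hK\ge T/2-\mathcal O(1)$, so $w(hK)\ge w(T/2)-\mathcal O(1)$ by subadditivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The idea is that $\|X-\I\|^2$ contains no frequency above $T$, whereas squaring doubles the frequency of the target.

Put $c=(a+b)/2$, $\ell=(b-a)/6$ and $J=[c-\ell,c+\ell]$. Since $w(t)+\sqrt t$ is a gauge, Ingham's construction \cite{Ing} gives a probability density supported in $[-\ell,\ell]$ whose Fourier transform is $\mathcal O(e^{-w(|t|)-\sqrt{|t|}})$. Convolve it with the indicator of $[c-2\ell,c+2\ell]$. The result is a function $\chi\in\mathcal C_c^\infty([a,b])$, equal to $1$ on $J$, whose even periodic extension has $\|\chi\|_{(w)}<\infty$.

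Let $\mu$ be the least multiple of $h$ larger than $T/2+4w(T)/\ell$, and set
\[
 f(\omega)=\delta\chi(\omega)\sin\mu\omega,\qquad\delta=\delta_0e^{-w(\mu)},\qquad\delta_0=\min\Bigl\{1,\frac{\log(1+M)}{\|\chi\|_{(w)}}\Bigr\}.
\]
By \eqref{exp}, $U=\exp(-if\sigma_y)$ belongs to $\mathcal U(w,M)$. Since $w(t)/t$ is nonincreasing,
\[
 w(\mu)\le\frac{2\mu}{T}\,w(T/2)\le w(T/2)+C\,\frac{w(T)^2}{T}
\]
for large $T$. It therefore suffices to show that $E_T(U)\ge\delta/20$.

Let $m=\lceil\log(1/\delta)\rceil+4$, and let $\psi$ be the probability density proportional to $\sinc^{2m}(3(\omega-c)/\ell)$. We have $\sinc^{2m}y\ge2/3$ for $|y|\le m^{-1/2}$, and $|\sinc y|\le1/|y|$. These bounds give
\[
 \int_{\mathbb R\setminus J}\psi\le\frac{2\cdot3^{1-2m}/(2m-1)}{\frac43m^{-1/2}}\le5\cdot9^{-m}\le\frac{\delta^2}{500}.
\]
The exponential type of $\psi$ is $6m/\ell$. For large $T$ we have $\mu\le T$, so $m\le w(T)+\mathcal O(1)$ and $T+6m/\ell<2\mu$.

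Suppose that an admissible control has error at most $\delta/20$ on $J$. Let $F(\omega)=2-\tr X(\omega,T)$. By \eqref{type} and \eqref{trace}, $F$ is entire of type at most $T$, and $F=\|X-\I\|^2\in[0,4]$ on $\mathbb R$. By the Paley--Wiener theorem, the Fourier transforms of $\psi F$ and $\psi$ vanish at all frequencies of modulus at least $2\mu$. Consequently,
\begin{equation}\label{test}
 \int_{\mathbb R}\psi(\omega)\bigl(F(\omega)-\delta^2\sin^2\mu\omega\bigr)\cos2\mu\omega\dd\omega=\frac{\delta^2}{4}.
\end{equation}
On $J$ we have $\|U-\I\|=2|\sin(f/2)|$, so $|\sqrt F-|f||\le\delta/20+\delta^3/24\le\delta/10$. Hence $|F-\delta^2\sin^2\mu\omega|\le0.21\,\delta^2$ on $J$. Outside $J$ this difference is at most $4$. The left side of \eqref{test} is thus at most $0.218\,\delta^2$, a contradiction.

The last two assertions of the theorem follow from (i) and (ii), since $w(T)\le2w(T/2)$ and $w(T)/T\to0$.
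\end{proof}

\section{CONSTANT TARGETS}\label{sec:const}

A constant gate is the natural target in robust control, and for it the error decays exponentially. To describe the rate, define for $d>b$
\[
 \rho_d(x)=|x|\sqrt{\frac{|d^2-x^2|}{|a^2-x^2|\,|b^2-x^2|}} .
\]
There is a unique $d>b$ for which the two integrals below agree, and we define $\kappa=\kappa(a,b)$ by
\begin{equation}\label{kappa}
 2\kappa=\int_0^a\rho_d(x)\dd x=\int_b^d\rho_d(x)\dd x .
\end{equation}
Indeed, divide both integrals by $\sqrt{d^2-b^2}$. As $d$ runs from $b$ to $\infty$, the first quotient decreases from $+\infty$, and the second increases from $0$ to $+\infty$.

\begin{theorem}\label{gate}
Let $\kappa$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(i)] For each $\kappa'<\kappa$ there are $h,T_0>0$ with the following property. For every $U_0\in\SU$ and $T\ge T_0$, some sequence of pulses of length $h/2$ and total duration at most $T$ reaches $U_0$ on $[a,b]$ with error at most $e^{-\kappa'T}$.
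\item[(ii)] If $U_0\ne\I$ and $\sigma_zU_0\sigma_z=\pm U_0$, then $\displaystyle\lim_{T\to\infty}T^{-1}\log E_T(U_0)=-\kappa$.
\end{enumerate}
\end{theorem}

Part (ii) covers the NOT gate $\exp(-i\pi\sigma_y/2)$ and every $\exp(-i\theta\sigma_z)\ne\I$. For other gates we prove only (i).

Both bounds come from one subharmonic function. Conformal maps of this kind are a standard tool for approximating the sign function \cite{EY}, and \cite{Wu} uses a related harmonic majorant for bounded approximation of $1/x$. Let $\Sigma=\{x\in\mathbb R:a\le|x|\le b\text{ or }|x|\ge d\}$.

\begin{lemma}\label{pot}
There is a uniformly continuous subharmonic function $s$ on $\mathbb C$, harmonic off $\Sigma$, with the following properties:
\begin{itemize}
\item $s(z)=s(-z)=s(\bar z)$ and $s(0)=0$;
\item $s(z)-|\operatorname{Im}z|$ is bounded and nonpositive;
\item $s(x)=-2\kappa$ for $a\le|x|\le b$, and $s(x)=0$ for real $|x|\ge d$.
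\end{itemize}
\end{lemma}

\begin{proof}
In the upper half-plane define $\Phi$ by $\Phi(0)=0$ and
\[
 \Phi'(z)=z\sqrt{\frac{z^2-d^2}{(z^2-a^2)(z^2-b^2)}}=1+\mathcal O(z^{-2})\qquad(z\to\infty).
\]
The singularities are integrable, so $\Phi$ is continuous up to $\mathbb R$. Also $\Phi(-\bar z)=-\overline{\Phi(z)}$. Put $s=\operatorname{Im}\Phi$, and extend it by $s(\bar z)=s(z)$.

On $(0,a)$, $(a,b)$, $(b,d)$ and $(d,\infty)$, the boundary values of $\Phi'$ are $-i\rho_d$, $\rho_d$, $i\rho_d$ and $\rho_d$, respectively. Together with \eqref{kappa}, this gives the stated values of $s$ and shows that $s\le0$ on $\mathbb R$. It also gives $\Delta s=2\operatorname{Re}\Phi'(x)\dd x=2\rho_d\mathbf 1_\Sigma\dd x\ge0$. Finally, $s-|\operatorname{Im}z|$ is continuous and tends to zero at infinity. So $s$ is uniformly continuous, and the maximum principle in each half-plane gives $s\le|\operatorname{Im}z|$.
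\end{proof}

The next lemma converts $s$ into a polynomial.

\begin{lemma}\label{poly}
Let $0<\kappa'<\kappa$. There are $h\in(0,\frac{\pi}{2b})$, $\tau>0$ and an even real polynomial $\gamma$ of degree at most $\tau/h$ such that $\gamma(0)=1$ and
\[
 |\gamma|\le e^{-2\kappa'\tau}\ \text{ on }[\sin ha,\sin hb],\qquad|\gamma|\le3/4\ \text{ on }[\sin hb,1].
\]
\end{lemma}

\begin{proof}
We use H\"ormander's theorem \cite[Theorem~4.4.2]{Hor}. It states that, for $\varphi$ subharmonic on $\mathbb C$ and $\int|\phi|^2e^{-\varphi}<\infty$, the equation $\partial\psi/\partial\bar z=\phi$ has a solution with
\[
 \int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\phi|^2e^{-\varphi}.
\]
Choose $\eta>0$ with $\kappa'(1+10\eta/a)\le\kappa$. Choose $r\in(0,1]$ such that $|s(z)-s(z')|\le\eta$ whenever $|z-z'|\le r$. Let $\chi$ be smooth, supported in $|z|<r$, and equal to $1$ near $0$. For $L>0$, apply the theorem with $\varphi=2Ls$ and $\phi=z^{-1}\partial\chi/\partial\bar z$. Then $g_0=\chi-z\psi$ is entire, $g_0(0)=1$, and
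\[
 \int|g_0|^2e^{-2Ls}(1+|z|^2)^{-3}\le Ce^{2\eta L},
\]
with $C$ independent of $L$. The mean value inequality on discs of radius $r$ gives
\[
 |g_0(z)|\le C'(1+|z|)^3e^{L(s(z)+2\eta)} .
\]
Replace $g_0(z)$ by the average of $g_0(\pm z)$ and $\overline{g_0(\pm\bar z)}$. This preserves the bound and the value at $0$, and makes $g_0$ even and real on $\mathbb R$.

Put $g(z)=g_0(z)\sinc^m(3z/a)$ with $m=\lceil3\eta L\rceil$. For large $L$, the function $g$ has exponential type at most $\tau=L(1+10\eta/a)$ and satisfies
\[
 |g(x)|\le\tfrac12(a/x)^2e^{Ls(x)}\qquad(x\in\mathbb R,\ |x|\ge a).
\]
Fix such an $L$, and note that $\kappa L\ge\kappa'\tau$.

Let $g_h(x)=\sum_{j\in\mathbb Z}g(x+\pi j/h)$. By the Paley--Wiener theorem, $g_h$ is an even trigonometric polynomial with frequencies in $2h\mathbb Z\cap[-\tau,\tau]$. It is therefore an even polynomial in $\sin hx$ of degree at most $\tau/h$. As $h\to0$, we have $g_h-g=\mathcal O(h^2)$ uniformly on $|x|\le\pi/(2h)$. For small $h$, the polynomial defined by $\gamma(\sin hx)=g_h(x)/g_h(0)$ has the required properties.
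\end{proof}

\begin{proof}[Proof of Theorem~\ref{gate}(i)]
Let $0<\kappa'<\kappa$, and take $h,\tau,\gamma$ from Lemma~\ref{poly}. Put $y_b=\sin hb$. For a large integer $n$ and $j=1,2$, define
\[
 W(y)=(y_b^2-y^2)\gamma(y)^{2n},\qquad N_j=\int_0^{y_b}t^jW(t)\dd t,\qquad p_j(y)=\frac1{N_j}\int_0^yt^jW(t)\dd t .
\]
The polynomial $p_1$ is even and $p_2$ is odd. Since $\gamma\ge1-C/n$ on $[0,1/n]$, we have $N_j\ge cn^{-3}$ with $c>0$. We claim that, for large $n$,
\begin{equation}\label{order}
 0\le p_2\le p_1\le1\qquad\text{on }[0,1].
\end{equation}
Both polynomials increase from $0$ to $1$ on $[0,y_b]$. On $[y_b,1]$ they decrease, by at most $Cn^3(3/4)^{2n}$. This proves the outer inequalities. Next,
\[
 (p_1-p_2)'=yW(y)\Bigl(\frac1{N_1}-\frac y{N_2}\Bigr),\qquad y_*:=\frac{N_2}{N_1}\le y_b .
\]
So $p_1-p_2$ increases on $[0,y_*]$, decreases on $[y_*,y_b]$, and increases on $[y_b,1]$. It vanishes at $0$ and at $y_b$, which proves \eqref{order}. Lemma~\ref{poly} also gives
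\begin{equation}\label{flat}
 1-p_2\le Cn^3e^{-4\kappa'\tau n}\qquad\text{on }[\sin ha,\sin hb].
\end{equation}

Write the Euler decomposition of the target as $SU_0S^*=e^{-i\beta\sigma_y}e^{-i\theta\sigma_z}e^{i(\alpha+\beta)\sigma_y}$. With $p_1,p_2$ evaluated at $\sin h\omega$, set
\[
 P(\omega)=\frac{p_1+p_2}{2}\,e^{-i\theta}+\frac{p_1-p_2}{2}\,e^{i\theta}+(1-p_1)\cos\alpha .
\]
By \eqref{order} and parity, this is a convex combination for every real $\omega$, so $|P|\le1$. Moreover, $P(0)=\cos\alpha$ and $P(-\omega)=\overline{P(\omega)}$. Thus $P$ is a Laurent polynomial in $e^{ih\omega}$ with real coefficients and degree $n'\le2n\tau/h+5$.

We complete $P$ to a unitary matrix, as in \cite{LYC16}. The Fej\'er--Riesz theorem gives a real Laurent polynomial $Q$ of degree at most $n'$ with $|P|^2+|Q|^2=1$. After a change of sign if necessary, $Q(0)=\sin\alpha$. Then
\[
 Y=\begin{pmatrix}P&-\overline Q\\Q&\overline P\end{pmatrix}\in\mathcal P_{n'},\qquad Y(0)=e^{-i\alpha\sigma_y}.
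\]
Apply Lemma~\ref{pulses} to $e^{-i\beta\sigma_y}Ye^{i\beta\sigma_y}$, which also belongs to $\mathcal P_{n'}$. In time $n'h\le2n\tau+5h$ we obtain $SXS^*=e^{-i\beta\sigma_y}Ye^{i(\alpha+\beta)\sigma_y}$. By \eqref{trace}, \eqref{order} and \eqref{flat}, on $[a,b]$,
\[
 \|X-U_0\|^2=2-2\operatorname{Re}(e^{i\theta}P)\le4(1-p_2)\le4Cn^3e^{-4\kappa'\tau n}.
\]
With $n=\lfloor(T-5h)/(2\tau)\rfloor$, the error is $\mathcal O(T^{3/2}e^{-\kappa'T})$, uniformly in $U_0$. Since $\kappa'<\kappa$ was arbitrary, (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gate}(ii)]
By (i), only the lower bound on the error remains. Suppose that, for some $\kappa'>\kappa$ and arbitrarily large $T$, an admissible control has error at most $e^{-\kappa'T}$. Put $F(z)=\frac12\tr(U_0^*X(z,T))$. By \eqref{type} and the hypothesis on $U_0$, the function $F$ is even or odd. By \eqref{trace}, $|1-F|\le e^{-2\kappa'T}$ on $[a,b]$.

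Expand $1-F$ at $a$ to degree $n=\lceil\Lambda T\rceil$. By \eqref{type}, the remainder and its derivative on $[a,b]$ are at most $(Tb)^{n+1}/(n+1)!$ and $T(Tb)^n/n!$, respectively. For a large constant $\Lambda$, these are at most $e^{-2\kappa'T}$ and $Te^{-2\kappa'T}$. Markov's inequality for the Taylor polynomial, together with parity, gives
\begin{equation}\label{der}
 |F'(x)|\le CT^2e^{-2\kappa'T}\qquad(a\le|x|\le b).
\end{equation}

The function $\log|F'/T|-Ts$ is subharmonic on the domain $\mathbb C\setminus\Sigma$, and it is bounded above by \eqref{type} and Lemma~\ref{pot}. It is nonpositive for real $|x|\ge d$. By \eqref{der}, it is at most $-(\kappa'-\kappa)T$ on $\pm[a,b]$ for large $T$. Let $\mathfrak m$ be the harmonic measure of $[-b,-a]\cup[a,b]$ in $\mathbb C\setminus\Sigma$. The two-constants theorem gives
\[
 |F'(x)|\le Te^{-(\kappa'-\kappa)T\mathfrak m(x)}\qquad(0\le x<a).
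\]
The function $\mathfrak m$ is continuous and positive on $[0,a)$ and tends to $1$ at $a$, so it has a positive lower bound there. Hence $F(a)-F(0)\to0$. But $F(a)\to1$, while $F(0)=\frac12\tr U_0<1$. This contradiction proves (ii).
\end{proof}

\section{EXAMPLES}\label{sec:ex}

The first example of \cite{LC} is the NOT gate $\exp(-i\pi\sigma_y/2)$ on $[a,b]=[1/2,1]$. By Theorem~\ref{gate}, its minimal time for error $\epsilon$ is $(\kappa^{-1}+o(1))\log(1/\epsilon)$. Numerical quadrature of \eqref{kappa} gives $d\approx1.37$ and $\kappa\approx0.36$. For a rigorous bound, use $\rho_d(x)\ge xd/\sqrt{a^2-x^2}$ on $(0,a)$ and $x^2-a^2\ge3/4$ on $(b,d)$. These give
\[
 \int_0^a\rho_d\ge\frac d2,\qquad\int_b^d\rho_d\le\frac{\pi(d^2-1)}{2\sqrt3}.
\]
At $d=1.3$ the first integral exceeds the second. The solution of \eqref{kappa} therefore has $d>1.3$, and $\kappa\ge d/4>0.325$.

Compare this with sequences of $L$ pulses that rotate by $\pi$ at the centre $\omega=3/4$, as in \cite{LYC16}. Such pulses have length $2\pi/3$, so $T=2\pi L/3$. The function $F$ from the last proof is odd, so $F'$ is a polynomial of degree at most $L$ in $\cos(2\pi\omega/3)$. This variable covers $[-1/2,1/2]$ as $\omega$ covers $[a,b]$. If the error is at most $e^{-\kappa'T}$, then \eqref{der} and Chebyshev's growth inequality give
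\[
 |F'|\le CT^2e^{-2\kappa'T}(2+\sqrt3)^L\qquad\text{on }[0,a].
\]
Since $F(0)=0$ and $F(a)\to1$, such sequences can only attain exponents
\[
 \kappa'\le\frac3{4\pi}\log(2+\sqrt3)<0.315 .
\]
The controls of Theorem~\ref{gate} are thus exponentially more accurate at equal duration.

The second example of \cite{LC} is $\exp(-if\sigma_x)$, where $f$ is $\pi/(6\omega)$ times a bump function built from $e^{-1/x}$ and supported in $[0.4,1.1]$. This $f$ is Gevrey of order two. The target therefore belongs to $\mathcal U(\beta\sqrt t,M)$ on $[0.4,1.1]$ for some $\beta,M>0$. Theorem~\ref{main} reaches it with error $\mathcal O(e^{-\beta\sqrt{T/2}})$, in place of the bound $\mathcal O(T^{-n/(n+1)})$ from \cite{LC}.

\section{CONCLUSION}

We have determined the worst-case accuracy of system~\eqref{sys} under bounded controls in two regimes. For smooth targets in the class of a gauge $w$, it is $e^{-(1+o(1))w(T/2)}$. For constant gates, it is $e^{-(\kappa+o(1))T}$, and the NOT gate attains this rate. In both cases sequences of equal-length pulses achieve the optimal exponent, up to an arbitrarily small loss for constant gates. The exact exponent for the remaining constant gates and for general analytic targets is not determined here, nor is the analogue of the factor $2$ for $n$-level systems.

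\end{document}
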